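\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\al}{\alpha}
\newcommand{\bt}{\beta}
\newcommand{\ep}{\epsilon}
\newcommand{\Om}{\Omega}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Steady vortices of extremal energy: How close can a maximizer be to the minimizer?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the energy of the Poisson problem on the rearrangements of a positive two-valued function, over all bounded smooth domains in $\R^N$, $N\ge2$. Mohammadi conjectured that every local maximizer is a rearrangement farthest from the minimizer. We measure the failure of this conjecture by the ratio $\rho$ of the $L^1$ distance from the minimizer to the largest possible such distance. First, for every contrast and volume fraction, we construct perforated domains in which a local maximizer has $\rho$ arbitrarily small. We also find the sharp factor, in terms of the contrast, by which a local maximum can fall short of the global one. Secondly, we prove that global maximizers satisfy $\rho\ge c_N>0$ for all domains, contrasts and volume fractions. At volume fraction $m$, the infimum of $\rho$ over all domains, contrasts and global maximizers is at most $\frac23\max\{m,1-m\}$, and it tends to exactly $\frac23$ as $m$ tends to $0$ or to $1$.
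\end{abstract}

\begin{keyword}
Rearrangement \sep Shape optimization \sep Steady vortices \sep Perforated domains \sep Sharp constants
\MSC 49Q10 \sep 35J25 \sep 35B27 \sep 76B47
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{intro}

In many design problems for elliptic operators, minimizing an energy is a convex problem while maximizing it is not. One would then like to use the minimizer, which is easy to compute, to locate the maximizers. This paper examines how far that is possible for the Dirichlet Laplacian.

Let $\Om\subset\R^N$, $N\ge2$, be a bounded smooth domain (domains are connected). Let $\al>\bt>0$ and $0<A<|\Om|$. We call $\al/\bt$ the contrast and $m=A/|\Om|$ the volume fraction, and we write $\ep=\al-\bt$. For $f$ in the rearrangement class
\[
\F=\{\bt+\ep\chi_D:\ D\subset\Om,\ |D|=A\},
\]
let $u_f$ solve
\begin{equation}\label{pde}
-\Delta u=f\quad\text{in }\Om,\qquad u=0\quad\text{on }\partial\Om,
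\end{equation}
and set $\Psi(f)=\int_\Om fu_f\,dx$. When $N=2$, $f$ is the vorticity of an ideal flow and $\Psi(f)$ is twice its kinetic energy. Local extrema of $\Psi$ on $\F$, taken with respect to the $L^2$ norm, are steady flows.

The basic theory is due to Burton \cite{bu87,bu89} and Burton and McLeod \cite{bm}. There is exactly one minimizer $\hat f=\bt+\ep\chi_{\hat D}$, whereas there may be several local and global maximizers. Later work treats converse symmetry \cite{le} and, for planar vortex patches with $\bt=0$, the regularity of maximizers \cite{cww}. Convergence of the thresholding algorithm, which is the usual way of computing local maximizers, is studied in \cite{cmp,thr}.

On the basis of computations in several planar domains, Mohammadi \cite[Section~6]{mo} conjectured that every local maximizer is as far from $\hat f$ as a member of $\F$ can be. He proposed to search for the maximizers among these farthest points only. For $f=\bt+\ep\chi_D$ define
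\begin{equation}\label{rho}
\rho(f)=\frac{\|f-\hat f\|_{L^1}}{\max_{g\in\F}\|g-\hat f\|_{L^1}}
=\frac{|D\setminus\hat D|}{\min\{A,|\Om|-A\}}\in[0,1].
\end{equation}
Squared $L^2$ norms give the same ratio, and the conjecture reads $\rho(f)=1$. It is supported by the low contrast analysis in \cite{mo}. Indeed, in a fixed domain the optimal sets approach a superlevel set and a sublevel set of the torsion function as $\al/\bt\to1$, so that $\rho\to1$ for global maximizers. We know of no earlier lower bound for $\rho$ that is uniform in the domain.

We show that local and global maximizers behave quite differently. For local maximizers no positive lower bound holds, whatever the contrast and the volume fraction (Theorem \ref{localthm}). The same construction shows that $1+(\al-\bt)^2/(\al\bt)$ is the worst possible ratio between the global maximum and a local maximum (Theorem \ref{energythm}).

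For global maximizers the conjecture is also false, but it is true up to a constant factor. Let $R_N(m)$ be the infimum of $\rho(f)$ over all bounded smooth domains in $\R^N$, all $\al>\bt>0$, and all global maximizers $f$ with volume fraction $m$. Our main result, contained in Theorems \ref{lowerthm} and \ref{upperthm}, is
\begin{equation}\label{main}
0<c_N\le R_N(m)\le\tfrac23\max\{m,1-m\},\qquad
\lim_{m\to0}R_N(m)=\lim_{m\to1}R_N(m)=\tfrac23 .
\end{equation}
For small $m$ the conjecture predicts that $D$ and $\hat D$ are disjoint. By \eqref{main}, they can share asymptotically one third of their volume, and no more.

Our examples are domains with many small holes. They rest on the homogenization results of Cioranescu and Murat \cite{cm} and Dal Maso and Malusa \cite{dm}, together with the standard device of prescribing a solution and reading off the potential. Henrot, Lucardesi and Philippin \cite{hlp} used such domains to produce almost constant torsion functions, and we start from that idea. The lower bounds come from exchanging large, concentrated pieces of the two phases. They use the exact quadratic expansion of $\Psi$, which is applied to small boundary variations in \cite{cww}.

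\section{Preliminaries}\label{prem}

Functions are extended by zero outside their domains, sets are identified up to null sets, and $(g)_E$ denotes the mean of $g$ over $E$. Let $G=G_\Om$ be the solution operator of \eqref{pde}. It is compact, symmetric and positivity preserving. We write
\[
\E(v)=\int|\nabla v|^2,\qquad \ip{g_1}{g_2}=\int g_1Gg_2,\qquad \|g\|^2=\ip gg .
\]
Thus a norm without a subscript is the energy norm, and $\Psi(f)=\|f\|^2$. For $v\in H^1_0(\Om)$ we have
\begin{equation}\label{cs}
\Big|\int gv\Big|\le\|g\|\,\E(v)^{1/2},\qquad \|g\|^2\ge2\int gv-\E(v).
\end{equation}
The weak $L^2$ closure of $\F$ is
\[
\bar\F=\{\bt+\ep\theta:\ \theta\in\Theta\},\qquad
\Theta=\Big\{\theta:\ 0\le\theta\le\chi_\Om,\ \int\theta=m|\Om|\Big\},
\]
and $\F$ is its set of extreme points. On $\bar\F$ the functional $\Psi$ is strictly convex and weakly continuous. The following facts are from \cite{bu87,bu89,bm}.

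\begin{lem}\label{burton}
The unique minimizer $\hat f$ of $\Psi$ on $\bar\F$ belongs to $\F$, and $\hat D=\{u_{\hat f}<\hat s\}$ for some $\hat s>0$. Global maximizers on $\F$ exist, and they maximize $\Psi$ on $\bar\F$. If $f=\bt+\ep\chi_D$ is a local maximizer on $\F$, then $D=\{u_f>s\}$ for some $s$.
\end{lem}

By a \emph{model} we mean a pair $(B,\mu)$, where $B$ is a ball or a union of two balls with disjoint closures, and $0\le\mu\in L^\infty(B)$. In a model we keep the above notation with
\[
\Om=B,\qquad G=G_\mu=(-\Delta+\mu)^{-1},\qquad \E(v)=\int(|\nabla v|^2+\mu v^2),
\]
again with Dirichlet conditions. By strict convexity, the maximizers on $\bar\F$ lie in $\F$ and the minimizer $\hat f=\bt+\ep\hat\theta$ is unique. Now $\hat\theta$ need not be a characteristic function, so in \eqref{rho} we replace $|D\setminus\hat D|$ by $\int_D(1-\hat\theta)$. The next lemma carries examples from models to domains.

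\begin{lem}\label{transfer}
Fix $\al,\bt,m$ and a model. There are bounded smooth domains $\Om_j$ such that, with $A=m|\Om_j|$, the following hold.

i) The maximum and the minimum of $\Psi$ in $\Om_j$ converge to those of the model.

ii) If all global maximizers of the model satisfy $\rho<r$, then so do all global maximizers in $\Om_j$ for large $j$.

iii) If $f_*=\bt+\ep\chi_{D_*}$ is a strict local maximizer on $\bar\F$ in the model, then for large $j$ there are local maximizers $f_j$ in $\Om_j$ with $\Psi(f_j)\to\Psi(f_*)$ and $\rho(f_j)\to\rho(f_*)$.
\end{lem}

\begin{proof}
We use the following theorem from \cite{dm}. Let $O$ be bounded and open, and let $0\le\mu\in L^\infty(O)$. In a grid of side $1/j$, remove from each cube $C$ compactly contained in $O$ the concentric closed ball whose capacity relative to the inscribed ball is $\int_C\mu$. Then for each $g\in L^2(O)$, the Dirichlet solutions of $-\Delta u=g$ in the remaining sets converge in $L^2$ to the Dirichlet solution of $-\Delta u+\mu u=g$ in $O$. No hole is made if $\int_C\mu=0$. Since $\mu$ is bounded, the radii are uniformly $o(1/j)$, so the total volume of the holes tends to zero.

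This convergence holds in the operator norm of $L^2$. Indeed, if $g_j\rightharpoonup g$, then the corresponding solutions converge weakly by symmetry of the operators, and strongly by Rellich's theorem.

If $B$ has two components, first take uniformly bounded smooth domains $O_i\supset B$ with $|O_i\setminus B|\to0$. Weak $H^1$ limits of the solutions of $-\Delta u+\mu u=g$ in $O_i$ vanish almost everywhere outside $B$. They therefore lie in $H_0^1(B)$ and equal $G_\mu g$, and the convergence again holds in operator norm. In either case we obtain uniformly bounded smooth domains $\Om_j$ with $|\Om_j\triangle B|\to0$ and $G_{\Om_j}\to G_\mu$ in norm.

Let $\Theta_j$ be the set $\Theta$ for $\Om_j$. If $\theta_j\in\Theta_j$ and $\theta_j\rightharpoonup\theta$, then $\theta\in\Theta$ and the energies converge. Conversely, each $\theta\in\Theta$ is a strong limit of members of $\Theta_j$: take $\theta\chi_{\Om_j}$ and correct its integral by a convex combination with $0$ or $\chi_{\Om_j}$. This gives i). It also shows that the minimizers converge weakly to $\hat\theta$, and that weak limit points of maximizers are maximizers of the model. A weak limit which is a characteristic function is a strong limit, so $\rho$ passes to the limit. This gives ii).

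For iii), choose $\delta>0$ such that $\chi_{D_*}$ is the only maximizer in $\Theta$ under the constraint $\int_{D_*}(1-\theta)\le\delta$. Let $\theta_j$ be a maximizer in $\Theta_j$ under the same weakly closed constraint. As above, $\theta_j\to\chi_{D_*}$ strongly. For large $j$ the constraint is inactive, so $\theta_j$ is a local maximizer in $\Theta_j$. By strict convexity it is an extreme point of $\Theta_j$, that is, a characteristic function.
\end{proof}

For concentric balls $B'\subset B$ of radii $R'<R$, centered at the origin, we call
\[
\phi(x)=\int_{|x|}^R\frac{(r^N-R'^N)_+}{Nr^{N-1}}\,dr
\]
the \emph{flat profile} of $B$ with height $\sigma=\phi(0)$. It belongs to $C^{1,1}(\bar B)\cap H^1_0(B)$ and satisfies
\begin{equation}\label{flat}
\phi=\sigma\ \text{ in }B',\qquad -\Delta\phi=1\ \text{ and }\ 0<\phi<\sigma\ \text{ in }\Sigma=B\setminus\overline{B'}.
\end{equation}
Every small height occurs, and $|\Sigma|\to0$ as $\sigma\to0$.

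The last two lemmas are needed for the lower bounds. Their constants do not depend on $\Om$.

\begin{lem}\label{size}
Let $0<\kappa<1$ and $M>0$. Let $v=G_\Om g$ with $0\le g\le1$ and $\max v\ge1$, and put $X=\{x\in\Om: v(x)\notin[\kappa,4]\}$. If $|X|\le M$, then $|X|\ge1/C$ and $|\Om|\le C$, where $C=C(N,\kappa,M)$.
\end{lem}

\begin{proof}
All constants below depend only on $N,\kappa,M$. Talenti's estimate \cite{ta} in the set $\{v>4\}$ gives $v\le M':=4+C_NM^{2/N}$. The extension of $v$ by zero satisfies $-\Delta v\le1$ in $\R^N$. Put $r=\sqrt\kappa$. Caccioppoli's inequality gives $\int_{B_r(x)}|\nabla v|^2\le C$ for all $x$, and the mean value inequality gives
\[
v(x)\le M'\lambda(x)+\kappa/2,\qquad\text{where }\lambda(x)=|\Om\cap B_r(x)|/|B_r|.
\]
Hence $\lambda\ge2\tau$ on $\{v\ge\kappa\}$, where $\tau=\kappa/(4M')$. The function $\lambda$ has compact support and Lipschitz constant at most $N/r$. In particular $Z=\{\tau<\lambda<2\tau\}$ is not empty.

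We claim that $|X\cap B_r(x)|\ge c>0$ for $x\in Z$; this is De Giorgi's argument. We may assume $|X\cap B_r(x)|\le\tau|B_r|/2$. Then $v\ge\kappa$ on a fraction at least $\tau/2$ of $B_r(x)$, while $v=0$ on at least half of it. The $L^1$ Poincar\'e inequality for $\min\{v,\kappa\}$ yields
\[
c\le\int_{B_r(x)\cap\{0<v<\kappa\}}|\nabla v|\le C|X\cap B_r(x)|^{1/2},
\]
as claimed. Thus $|X|\ge c$, and $|Z|\le C|X|$ by Fubini's theorem. The $L^1$ Sobolev inequality for $\min\{(\lambda-\tau)_+,\tau\}$ now gives $|\{\lambda\ge2\tau\}|^{1-1/N}\le C|Z|\le C$. Since $\Om\subset X\cup\{\lambda\ge2\tau\}$, the proof is complete.
\end{proof}

\begin{lem}\label{cut}
Let $v\in H_0^1(\Om)$ with $0\le v\le1$, let $W\subset\Om$, $V>0$ and $0<\delta<1$. There are a partition $E_1,\dots,E_J$ of $W$ and nonnegative functions $\psi_1,\dots,\psi_J\in H^1_0(\Om)$ such that
\begin{gather*}
|E_i|\le V\ \text{ for all }i,\qquad |E_i|\ge(1-\delta)V\ \text{ for }i<J,\qquad \sum_i\psi_i\le1,\\
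\sum_i\int_{E_i}\psi_i\ge\int_Wv-\delta|\Om|,\qquad
\Big(\sum_i\E(\psi_i)\Big)^{1/2}\le\E(v)^{1/2}+C(N,\delta)V^{-1/N}|\Om|^{1/2}.
\end{gather*}
\end{lem}

\begin{proof}
Take a grid of cubes of volume $\delta V$. Let $0\le\zeta\le1$ be periodic, zero on the faces of the cubes, with mean at least $1-\delta$ and $|\nabla\zeta|\le C(N,\delta)V^{-1/N}$. Averaging over translations, we can place the grid so that $\int_\Om(1-\zeta)\le\delta|\Om|$. Go through the cubes meeting $\Om$ and collect them into unions $U_1,\dots,U_J$, closing $U_i$ as soon as $|W\cap U_i|\ge(1-\delta)V$. Set $E_i=W\cap U_i$ and $\psi_i=\chi_{U_i}\zeta v$. The assertions follow from $\sum\psi_i=\zeta v$ and $\sum\E(\psi_i)=\E(\zeta v)$.
\end{proof}

\section{Local Maximizers}\label{localsec}

In this section we construct local maximizers that are close to the minimizer both in position and in energy.

\begin{thm}\label{localthm}
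Let $N\ge2$, $\al>\bt>0$, $0<m<1$ and $\delta>0$. There is a bounded smooth domain $\Om\subset\R^N$ in which, for $A=m|\Om|$, some local maximizer $f$ satisfies
\[
\rho(f)<\delta\qquad\text{and}\qquad\Psi(f)<(1+\delta)\Psi(\hat f).
\]
\end{thm}

\begin{proof}
By Lemma \ref{transfer} it suffices to find a strict local maximizer with these properties in a model. The model depends on a small parameter $w>0$, and asymptotic notation refers to $w\to0$.

Step 1. Let $B_1$ be the unit ball, $d=w^{3/2}$, $D_*=\{|x|<1-d\}$ and $f_*=\bt+\ep\chi_{D_*}$. Let $B=B_1\cup B_2$, where the second ball is chosen so that $|D_*|=m|B|$. In $B_1$ we write $t=1-|x|$.

Let $v=v(t)$ solve $-\Delta v=f_*$ in the shell $0<t<w$ with zero boundary values. Then $v'=O(w)$ and $v''=-f_*+O(w)$. Since $d=o(w)$ and $\int_0^wv'=0$, we have
\[
v'(t)=\al(w/2-t)+o(w)\qquad\text{uniformly on }[0,w].
\]
Put $s=v(d)$ and $b=\al w/5$. Then $s\sim\frac\al2w^{5/2}$. For small $w$ we have $v'\ge b$ on $[0,w/4]$ and $v>2s$ on $[w/4,3w/4]$.

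Choose a smooth convex function $\Phi$ with $\Phi(y)=(1+w)s$ for $y\le s$ and $\Phi(y)=y$ for $y\ge2s$. In $B_1$ define
\[
u_*=v\ \text{ for }t\le w/2,\qquad u_*=\Phi(v)\ \text{ for }w/2\le t\le w,\qquad u_*=(1+w)s\ \text{ for }t\ge w.
\]
In $B_2$ let $u_*=\bt\phi$, where $\phi$ is the flat profile with height $(1-w)s/\bt$. Then $u_*\in C^{1,1}(\bar B)$ is positive in $B$. Since $0\le\Phi'\le1$ and $\Phi''\ge0$, we have $-\Delta u_*\le f_*$, with equality near $\partial B$. Therefore
\[
\mu=(f_*+\Delta u_*)/u_*
\]
is bounded and nonnegative, and $G_\mu f_*=u_*$. Moreover $D_*=\{u_*>s\}$ and
\begin{equation}\label{gap}
|u_*-s|\ge b|t-d|\ \text{ in the shell }0<t<w/4,\qquad |u_*-s|\ge ws\ \text{ elsewhere in }B.
\end{equation}
The shell $0<t<w$ contributes $O(w^3)=o(s)$ to the integral of $|u_*-s|$. Using \eqref{flat} in $B_2$, we get
\begin{equation}\label{almostflat}
\int_B|u_*-s|=o(s),\qquad \Psi(f_*)=(1+o(1))\,s\,(\al|B_1|+\bt|B_2|).
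\end{equation}

Step 2. We show that $f_*$ is a strict local maximizer for each fixed small $w$. Let $f_*+\ep\eta\in\bar\F$ with $\eta\ne0$, and put
\[
\psi=\ep G_\mu\eta,\qquad I=\int|\eta||u_*-s|>0.
\]
We have $\int\eta=0$, $\eta\le0$ on $D_*$ and $\eta\ge0$ elsewhere. Hence
\begin{equation}\label{expand}
\Psi(f_*+\ep\eta)-\Psi(f_*)=-2\ep I+\E(\psi).
\end{equation}
Since $|\eta|\le1$, elliptic estimates give $|\psi|\le\min\{ws,bd\}$ when $\|\eta\|_{L^2}$ is small. By \eqref{gap}, $(|\psi|-|u_*-s|)_+$ then vanishes outside the shell $0<t<2d$. On a given radius, let $M$ be the maximum of $|\psi|$ for $0\le t\le2d$. As $\psi=0$ at $t=0$,
\[
\int_0^{2d}(|\psi|-b|t-d|)_+\,dt\le\frac{M^2}b\le\frac{2d}b\int_0^{2d}|\partial_t\psi|^2\,dt.
\]
The Jacobian $(1-t)^{N-1}$ lies in $[\frac12,1]$ on this shell. It follows that
\[
\E(\psi)=\ep\int\eta\psi\le\ep I+\ep\int(|\psi|-|u_*-s|)_+\le\ep I+\frac{4\ep d}b\,\E(\psi).
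\]
Now $4\ep d/b\le20\sqrt w\le\frac14$, so $\E(\psi)\le\frac43\ep I$ and \eqref{expand} is negative.

Step 3. Let $\xi=\hat f-f_*$. Then
\[
0\ge\Psi(\hat f)-\Psi(f_*)=2\int\xi(u_*-s)+\|\xi\|^2 .
\]
By \eqref{almostflat} we obtain $\|\xi\|^2=o(s)$ and $\Psi(f_*)/\Psi(\hat f)\to1$. Note that $\E(u_*\chi_{B_i})=\int_{B_i}f_*u_*=O(s)$ for $i=1,2$. Thus \eqref{cs} gives $\int_{B_2}\xi u_*=o(s)$, and \eqref{almostflat} gives $\ep\int_{B_2}\hat\theta=\int_{B_2}\xi=o(1)$. Consequently
\[
\int_{D_*}(1-\hat\theta)=\int_{B\setminus D_*}\hat\theta\le|B_1\setminus D_*|+\int_{B_2}\hat\theta\to0,
\]
which means that $\rho(f_*)\to0$.
\end{proof}

The same models determine how much energy can be lost by stopping at a local maximizer.

\begin{thm}\label{energythm}
In every bounded smooth domain and for every $A$, each local maximizer $f$ satisfies
\[
\max_\F\Psi\le\Big(1+\frac{(\al-\bt)^2}{\al\bt}\Big)\Psi(f).
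\]
For all $N\ge2$ and $\al>\bt>0$, no smaller constant is valid for all domains when $m=\frac12$.
\end{thm}

\begin{proof}
Let $f=\bt+\ep\chi_D$, $u=u_f$ and $g=\bt+\ep\chi_{D'}\in\F$. We use the Schur test. Integrating
\[
2g(x)g(y)\le f(x)f(y)\Big(\frac{g(x)^2}{f(x)^2}+\frac{g(y)^2}{f(y)^2}\Big)
\]
against the Green function gives $\Psi(g)\le\int g^2u/f$. By Lemma \ref{burton}, $I:=\int_{D'\setminus D}u\le\int_{D\setminus D'}u$. Hence $\Psi(f)\ge(\al+\bt)I$ and
\[
\Psi(g)-\Psi(f)\le\int\frac{g^2-f^2}f\,u\le(\al^2-\bt^2)\Big(\frac1\bt-\frac1\al\Big)I\le\frac{(\al-\bt)^2}{\al\bt}\Psi(f).
\]

For sharpness, take $m=\frac12$ in the preceding construction, so that $|B_2|\to|B_1|$. Let $g=\al+\bt-f_*\in\F$. By \eqref{cs} in each ball and \eqref{almostflat},
\[
\Psi(g)\ge\sum_{i=1}^2\frac{(\int_{B_i}gu_*)^2}{\int_{B_i}f_*u_*}
=(1+o(1))\,s|B_1|\Big(\frac{\bt^2}\al+\frac{\al^2}\bt\Big)
=\Big(1+\frac{(\al-\bt)^2}{\al\bt}+o(1)\Big)\Psi(f_*).
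\]
Lemma \ref{transfer} completes the proof.
\end{proof}

For the values $\al=2$, $\bt=1$ used in most experiments of \cite{mo}, the constant is $\frac32$.

\section{Global Maximizers}\label{globalsec}

This section is devoted to the proof of \eqref{main}.

\subsection{Lower Bounds}

\begin{thm}\label{lowerthm}
Let $\Om\subset\R^N$, $N\ge2$, be any bounded smooth domain. Let $\al>\bt>0$ and $0<m<1$, and let $f$ be a global maximizer.

i) We have $\rho(f)\ge c_N$, where $c_N>0$ depends only on $N$.

ii) For each $\kappa\in(0,\frac23)$ there is $m_0>0$, depending only on $N$ and $\kappa$, such that $\rho(f)\ge\frac23-\kappa$ whenever $\min\{m,1-m\}\le m_0$.
\end{thm}

\begin{proof}
Multiplying $\al$ and $\bt$ by a constant and dilating $\Om$ change neither $\rho$ nor $m$. We may therefore assume
\[
\al=1,\qquad \hat s=1,\qquad\text{so that }\ \ep=1-\bt<1 .
\]
Write $f=\bt+\ep\chi_D$, $u=u_f$ and $\hat u=u_{\hat f}$. Split $\Om$ into the four sets
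\[
P=D\cap\hat D,\qquad Q=\Om\setminus(D\cup\hat D),\qquad S=D\setminus\hat D,\qquad T=\hat D\setminus D,
\]
and put
\[
h=|S|=|T|,\qquad k=\min\{|P|,|Q|\},\qquad n=h+k=\min\{A,|\Om|-A\}.
\]
Then $\rho(f)=h/n$. We denote by $W$ the larger of the sets $P$ and $Q$.

Step 1. We begin with some basic inequalities. We have
\begin{equation}\label{diff}
u=\hat u+\ep G(\chi_S-\chi_T),\qquad \hat u\le1\ \text{ on }\hat D,\qquad\hat u\ge1\ \text{ on }\Om\setminus\hat D.
\end{equation}
The function $G\chi_{\hat D}$ is at most $\hat u$ and is harmonic in $\{\hat u>1\}$. By the maximum principle,
\begin{equation}\label{one}
G\chi_{\hat D}\le1\qquad\text{in }\Om.
\end{equation}
In particular $\|\chi_T\|^2\le h$, and $\ip{\chi_P}{\chi_F}\le|F|$ for every set $F$. The truncation $v=\min\{\hat u,1\}$ satisfies
\begin{equation}\label{trunc}
\E(v)=\int\hat fv\le(\bt+\ep m)|\Om|\le|\Om|.
\end{equation}
Since $f$ maximizes $\Psi$ on $\bar\F$,
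\begin{equation}\label{opt}
\frac2\ep\int\eta u+\|\eta\|^2\le0\qquad\text{whenever }f+\ep\eta\in\bar\F.
\end{equation}

Call $\eta=\eta_Q-\eta_P$ an \emph{exchange} if $0\le\eta_P\le\chi_P$, $0\le\eta_Q\le\chi_Q$ and $\int\eta=0$. For an exchange we have $\int\eta\hat u=\int|\eta||\hat u-1|$. Insert \eqref{diff} into \eqref{opt}, use $\ep<1$ and complete the square. This gives
\begin{equation}\label{exch}
2\int|\eta||\hat u-1|+\|\eta-\chi_T\|^2\le2\ip{\eta_P}{\chi_S}+h\le3h.
\end{equation}
By the triangle inequality, every exchange therefore satisfies
\begin{equation}\label{eight}
\|\eta\|^2\le(1+\sqrt3)^2h\le8h .
\end{equation}

Step 2. Suppose that
\begin{equation}\label{hyp}
k\ge(\tfrac13+\kappa)n.
\end{equation}
We claim that $n\ge n_0(N,\kappa)>0$. We also claim that $n\to\infty$ along any sequence of normalized problems which satisfy \eqref{hyp} and $n/|\Om|\to0$.

By \eqref{hyp}, $h\le2k$ and $k-h/2\ge\frac32\kappa k$. For any $E\subset P$ and $E'\subset Q$ of measure $k$, inequality \eqref{exch} with $\eta=\chi_{E'}-\chi_E$ gives
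\[
\int_{E'}(\hat u-1)\le3k,\qquad \int_E(\hat u+G\chi_S)\ge k-\frac h2\ge\frac32\kappa k.
\]
Hence each of the sets $Q\cap\{\hat u>4\}$ and $P\cap\{\hat u+G\chi_S<\frac32\kappa\}$ has measure less than $k$. Since $\int_PG\chi_S\le h$, the set $P\cap\{G\chi_S\ge\kappa/2\}$ has measure at most $2h/\kappa$. Adding the measures of $S$ and $T$, we find
\[
|\{x\in\Om:\hat u(x)\notin[\kappa,4]\}|\le2k+2h+2h/\kappa\le4n/\kappa .
\]
If $n\le1$, Lemma \ref{size} bounds the left side from below, which proves the first claim. If $n$ stays bounded along a subsequence, the same lemma bounds $|\Om|$ from above. Together with $n\ge n_0$ this excludes $n/|\Om|\to0$, which proves the second claim.

Step 3. We prove i). We may assume $h\le n/10$. Then $h\le k/9$, and Step 2 with $\kappa=\frac12$ bounds $k$ below by a positive constant depending only on $N$. From $|\Om|=|W|+k+2h$ we get $|W|\ge\frac9{20}|\Om|$. Applying \eqref{exch} to $\eta=k\chi_Q/|Q|-k\chi_P/|P|$ gives $(1-\hat u)_P\le3h/(2k)\le\frac16$. As $v=1$ on $Q$, it follows that $\int_Wv\ge\frac38|\Om|$ for either choice of $W$.

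Apply Lemma \ref{cut} to $v$ and $W$ with $V=k/8$ and $\delta=\frac18$. Let $F$ be the other one of the sets $P$ and $Q$, so that $|F|=k$. Define
\begin{equation}\label{etai}
\eta_i=\chi_{E_i}-\tau_i\chi_F,\qquad\tau_i=|E_i|/|F|.
\end{equation}
Up to sign these are exchanges. Since $\tau_i\le\frac18$, and by \eqref{trunc},
\[
\sum_i\int\eta_i\psi_i\ge\Big(\frac38-\frac18-\frac18\Big)|\Om|=\frac{|\Om|}8,\qquad
\sum_i\E(\psi_i)\le C_N|\Om|,\qquad J\le\frac{11|\Om|}k .
\]
Now \eqref{cs}, \eqref{eight} and the Cauchy--Schwarz inequality give
\[
\frac{|\Om|^2}{64}\le8hJ\cdot C_N|\Om|\le88\,C_N\frac hk|\Om|^2.
\]
Since $k\ge\frac9{10}n$, this proves i).

Step 4. Suppose that ii) fails. Then there is a sequence of normalized problems which satisfy \eqref{hyp}, with either $m\to0$ or $m\to1$. The domain and $\bt$ may vary along the sequence, and we omit the index. By Step 2, $n\to\infty$. Also $|W|\ge|\Om|-2n$, so $|W|/|\Om|\to1$. We have $W=Q$ if $m\to0$, and $W=P$ if $m\to1$.

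Let $F$ be a set with $k\le|F|\le n$, contained in $D$ if $W=Q$, and in $D^c=\Om\setminus D$ if $W=P$. Apply Lemma \ref{cut} to $v$ and $W$ with $V=|F|$. As $V\to\infty$, we can let $\delta\to0$ so slowly that $C(N,\delta)V^{-1/N}\to0$. Using $t\psi_i$ in \eqref{cs}, together with \eqref{trunc}, we get
\[
\frac1{|W|}\sum_i\|\chi_{E_i}\|^2\ge2t(v)_W-t^2(\bt+\ep m)-o(1)
\]
uniformly for $0\le t\le9$. Define $\eta_i$ and $\tau_i$ by \eqref{etai}. Then $\tau_i\le1$, $\sum\tau_i=|W|/|F|$, and
\[
\sum_i\tau_i^2\ge(1-\delta)\Big(\frac{|W|}{|F|}-1\Big)=(1-o(1))\frac{|W|}{|F|}.
\]
We have $f\pm\ep\eta_i\in\bar\F$, with the upper sign if $W=Q$ and the lower sign if $W=P$. Sum \eqref{opt} over $i$, expand $\|\eta_i\|^2$ and divide by $|W|$. The result is
\begin{equation}\label{master}
\pm\frac2\ep\big((u)_F-(u)_W\big)\ge2t(v)_W-t^2(\bt+\ep m)-2(G\chi_F)_W+(1-o(1))\frac{\|\chi_F\|^2}{|F|}-o(1).
\end{equation}

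Step 5. Let $m\to0$, so that $|P|=k$ and $|D|=|\hat D|=n$. Take $F=P$. By \eqref{diff}, $u\le1+\ep G\chi_S$ on $P$ and $u\ge1-\ep G\chi_T$ on $Q$. Since $v=1$ on $Q$ and $\|\chi_P\|^2\le k$, inequality \eqref{master} becomes
\begin{equation}\label{dilute}
2t-\bt t^2\le\frac{2\ip{\chi_P}{\chi_S}-\|\chi_P\|^2}k+2(G\chi_{\hat D})_Q+o(1).
\end{equation}
By \eqref{one} and $h\le2k$, the right side is at most $6+o(1)$. The choice $t=4$ shows that eventually $\bt\ge\frac19$. Moreover
\[
\bt\int_QG\chi_{\hat D}=\int_{\hat D}G(\bt\chi_Q)\le\int_{\hat D}\hat u\le n,
\]
so $(G\chi_{\hat D})_Q\to0$. We now choose $t=1/\bt$ in \eqref{dilute} and use $\chi_S=\chi_D-\chi_P$ to obtain
\[
k/\bt\le2\ip{\chi_P}{\chi_D}-3\|\chi_P\|^2+o(n).
\]
Let $\psi=\min\{G\chi_D,1/\bt\}$, so that $\E(\psi)=\int_D\psi\le n/\bt$. On $P$ we have $\bt G\chi_D\le\hat u\le1$, and hence $\psi=G\chi_D$ there. Therefore $\ip{\chi_P}{\chi_D}=\int_P\psi\le\|\chi_P\|\sqrt{n/\bt}$ by \eqref{cs}. The inequality $2xy-3x^2\le y^2/3$ gives $k\le n/3+o(n)$, contrary to \eqref{hyp}.

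Step 6. Let $m\to1$, so that $|Q|=k$ and $|D^c|=n$. Take $t=1$ and write $\lambda=(v)_P=(\hat u)_P\le1$. By \eqref{diff} and \eqref{one}, $(u)_P\le\lambda+\ep h/|P|$ and $(G\chi_F)_P\le n/|P|$. Thus \eqref{master} gives
\[
\frac2\ep\big(\lambda-(u)_F\big)\ge2\lambda-1+(1-o(1))\frac{\|\chi_F\|^2}{|F|}-o(1).
\]
Adding $\frac2\ep(1-\lambda)\ge2(1-\lambda)$, we get
\begin{equation}\label{dense}
\frac2\ep(1-u)_F\ge1+(1-o(1))\frac{\|\chi_F\|^2}{|F|}-o(1).
\end{equation}

First take $F=D^c$ and put $a=\|\chi_{D^c}\|^2/n$. Since $u\ge\bt G\chi_{D^c}$, we have $(u)_F\ge\bt a$. Multiplying \eqref{dense} by $\ep=1-\bt$ gives $(1+\bt-o(1))\,a\le1+\bt+o(1)$. Hence
\[
\|\chi_Q\|^2\le\|\chi_{D^c}\|^2\le n+o(n).
\]
Next take $F=Q$. On $Q$ we have $1-u\le\ep G\chi_T$, and $\chi_T=\chi_{D^c}-\chi_Q$. So \eqref{dense} yields
\[
k\le2\ip{\chi_Q}{\chi_{D^c}}-3\|\chi_Q\|^2+o(n)\le\tfrac13\|\chi_{D^c}\|^2+o(n)\le\tfrac13n+o(n).
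\]
This again contradicts \eqref{hyp}, and ii) is proved.
\end{proof}

\subsection{Sharpness}

We now show that global maximizers violate the conjecture at every contrast, and that the constant $\frac23$ is approached in the low contrast regime.

\begin{thm}\label{upperthm}
Let $N\ge2$, $0<m<1$ and $\delta>0$.

i) For all $\al>\bt>0$ there is a bounded smooth domain in $\R^N$ in which every global maximizer with volume fraction $m$ satisfies $\rho<\max\{m,1-m\}+\delta$.

ii) For every contrast $\al/\bt>1$ sufficiently close to $1$, there is a bounded smooth domain in $\R^N$ in which every such maximizer satisfies $\rho<\frac23\max\{m,1-m\}+\delta$.
\end{thm}

\begin{proof}
By Lemma \ref{transfer} it suffices to construct models. Let $B$ be a ball of volume one, and let $\phi$, $B'$ and $\Sigma$ be as in \eqref{flat}, with $\sigma$ small.

Step 1. To prove i), let $\hat\theta=\chi_\Sigma+m'\chi_{B'}$, where $m'$ is determined by $\int\hat\theta=m$. Then $m'\to m$ as $\sigma\to0$. For $\mu=(\bt+\ep m')\chi_{B'}/(\al\sigma)$ we have $G_\mu(\bt+\ep\hat\theta)=\al\phi$. Every $\theta\in\Theta$ satisfies
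\[
\int(\theta-\hat\theta)\phi=\int_\Sigma(1-\theta)(\sigma-\phi)\ge0,
\]
so $\hat\theta$ is the minimizer by convexity. For every $D$ of measure $m$ we have $\int_D(1-\hat\theta)\le m(1-m')$. Division by $\min\{m,1-m\}$ gives i).

Step 2. For ii) we take $\bt=1$ and $\al=1+\ep$. Put $\mu_0=\chi_{B'}/\sigma$ and $K=G_{\mu_0}/\sigma$. The operator $K$ is compact, symmetric and positivity preserving, and $K1=\phi/\sigma\le1$. Hence it is a contraction of $L^2(B)$. If $\zeta\in C_c^\infty(B)$ and $\sigma$ is small, then $K(\zeta-\sigma\Delta\zeta)=\zeta$. It follows that $K$ tends strongly to the identity as $\sigma\to0$.

Fix $\gamma\in(\frac23,1)$, and let $U\subset B'$ be the concentric ball of volume $m$. We choose sets $S\subset U$ and $\Sigma\subset T\subset B\setminus U$, both of measure $\gamma m(1-m)$, whose characteristic functions are weakly close to
\[
\gamma(1-m)\chi_U\qquad\text{and}\qquad\chi_\Sigma+\gamma_\sigma\chi_{B'\setminus U}
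\]
respectively. The constant $\gamma_\sigma$ is fixed by the measure of $T$, and it tends to $\gamma m$. As $K$ is compact, we can make both errors smaller than $\sigma$ in $L^2$ after applying $K$. Then, as $\sigma\to0$,
\[
K\chi_S\to\gamma(1-m)\chi_U,\qquad K\chi_T\to\gamma m\chi_{B\setminus U}\qquad\text{in }L^2(B).
\]
Set $P=U\setminus S$, $Q=B\setminus(U\cup T)$ and $z=K(\chi_S-\chi_T)$. We obtain
\begin{equation}\label{limits}
\begin{aligned}
2z-K\chi_P&\to\lambda_1:=3\gamma(1-m)-1&&\text{in }L^2(U),\\
2z+K\chi_Q&\to\lambda_2:=1-3\gamma m&&\text{in }L^2(B\setminus U).
\end{aligned}
\end{equation}
Note that $\lambda_1<2$, $\lambda_2>-2$ and $\lambda_1-\lambda_2=3\gamma-2>0$.

Step 3. Define a bounded function $y$ on $B'$ by
\[
y=-K\chi_{P\cup T}\ \text{ on }P\cup Q,\qquad y=3\ \text{ on }S,\qquad y=-3\ \text{ on }T\cap B',
\]
and consider on $\Theta$ the strictly convex functional
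\[
\mathcal J(\theta)=2\int_{B'}y\theta+\int_B\theta K\theta.
\]
The function $y+K\chi_{P\cup T}$ vanishes on $P\cup Q$, is positive on $S$ and is negative on $T\cap B'$. Hence $\chi_{P\cup T}$ is the unique minimizer of $\mathcal J$ among the $\theta\in\Theta$ that equal $1$ on $\Sigma$.

Now let $\theta\in\Theta$ vanish on $\Sigma$. Write $\theta=\chi_U-\eta_1+\eta_2$, with $0\le\eta_1\le\chi_U$, $0\le\eta_2\le\chi_{B'\setminus U}$ and $\int\eta_1=\int\eta_2$. Since $K$ is symmetric and $K1\le1$,
\[
\int\eta_1K\eta_1\le\int_P\eta_1K\chi_P+2\int_S\eta_1,\qquad
\int\eta_2K\eta_2\le\int_Q\eta_2K\chi_Q+2\int_T\eta_2 .
\]
The function $y+K\chi_U$ equals $z$ on $P\cup Q$, is at least $3$ on $S$, and is at most $-2$ on $T\cap B'$. We expand $\mathcal J$, drop the term $-2\int\eta_1K\eta_2\le0$ and use \eqref{limits}:
\begin{align*}
\mathcal J(\theta)-\mathcal J(\chi_U)
&\le-\int_P\eta_1(2z-K\chi_P)-4\int_S\eta_1+\int_Q\eta_2(2z+K\chi_Q)-2\int_T\eta_2\\
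&\le-(3\gamma-2)\int\eta_2+o(1).
\end{align*}
The error tends to zero with $\sigma$, uniformly in $\theta$. So there are numbers $e_\sigma\to0$ such that every maximizer of $\mathcal J$ among the $\theta\in\Theta$ vanishing on $\Sigma$ satisfies
\begin{equation}\label{close}
\int_{B\setminus U}\theta\le e_\sigma .
\end{equation}

Step 4. We fix $\sigma$ and obtain $\mathcal J$ as a low contrast limit of models. Choose $y_\ep\in C_c^\infty(B')$ converging to $y$ in $L^1(B')$ as $\ep\to0$, so slowly that $\ep\|y_\ep\|_{C^2}\to0$. Put
\[
\phi_\ep=\phi+\ep\sigma y_\ep,\qquad
\mu_\ep=\frac{1+\Delta\phi_\ep}{\phi_\ep}=\frac{1+\ep\sigma\Delta y_\ep}{\sigma(1+\ep y_\ep)}\,\chi_{B'} .
\]
For small $\ep$ the pair $(B,\mu_\ep)$ is a model with $G_{\mu_\ep}1=\phi_\ep$. Since $\mu_\ep\to\mu_0$ uniformly, $G_{\mu_\ep}\to\sigma K$ in operator norm. For $\theta\in\Theta$ we therefore have
\begin{equation}\label{penalty}
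\frac{\Psi(1+\ep\theta)-\int\phi_\ep-2\ep\sigma m}{\ep^2\sigma}
=\mathcal J(\theta)-\frac2{\ep\sigma}\int_\Sigma(\sigma-\phi)\theta+o(1),
\end{equation}
uniformly in $\theta$ as $\ep\to0$.

The functional $\mathcal J$ is bounded and weakly continuous on $\Theta$, and $\sigma-\phi>0$ in $\Sigma$. Let $\chi_{D_\ep}$ be maximizers of \eqref{penalty}. Comparison with functions vanishing on $\Sigma$ shows that each of their weak limit points vanishes on $\Sigma$ and maximizes $\mathcal J$ under that constraint. Likewise, comparison with functions equal to $1$ on $\Sigma$ shows that the minimizers $\hat\theta_\ep$ converge weakly to $\chi_{P\cup T}$. By \eqref{close}, for any choice of the maximizers,
\[
\limsup_{\ep\to0}\int_{D_\ep}(1-\hat\theta_\ep)
\le\limsup_{\ep\to0}\Big(\int_U(1-\hat\theta_\ep)+|D_\ep\setminus U|\Big)
\le\gamma m(1-m)+e_\sigma .
\]
Divide by $\min\{m,1-m\}$. Assertion ii) follows by taking $\gamma$ close to $\frac23$, then $\sigma$ small, and then $\ep$ small.
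\end{proof}

Theorems \ref{lowerthm} and \ref{upperthm} together give the following.

\begin{cor}
For every $N\ge2$ and $0<m<1$ we have $c_N\le R_N(m)\le\frac23\max\{m,1-m\}$. Moreover $R_N(m)\to\frac23$ as $m\to0$ and as $m\to1$.
\end{cor}

\section{Conclusions}

We have measured how much of the conjecture in \cite{mo} remains true on general smooth domains. A local maximizer can almost coincide with the minimizer. A global maximizer always stays a fixed fraction of the largest possible distance away from it. When either phase is dilute, the best fraction valid for all domains and contrasts is asymptotically $\frac23$.

These results bear on computation. By Theorem \ref{upperthm}, a search restricted to the rearrangements farthest from $\hat f$ can miss every global maximizer, at any contrast and volume fraction. Part ii) of that theorem also shows that the low contrast approximation by torsion level sets is not uniform in the domain. Theorem \ref{energythm} gives the exact guarantee, in terms of the contrast alone, that local maximality provides for the energy.

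We have not determined $R_N(m)$ for a fixed $m$, nor whether $c_N$ can be chosen independent of $N$. The case $m=\frac12$ shows that $c_N\le\frac13$. Our examples have many holes and depend on the contrast, so they do not address the best constants for convex domains or for simply connected planar domains.

\end{document}
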